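# An exact oracle inequality for every square integrable density by data-driven aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of orthogonal series estimators of a density $f$. We construct an aggregate without tuning parameters whose mean integrated squared error exceeds that of the best series estimator by at most $Cn^{-1}\,\mathbb E\max_{i\le n}f(X_i)$, where $C$ is a numerical constant. The bound holds for every orthonormal system, every square integrable density and every sample size. In the worst case over systems the remainder is optimal for every tail behaviour of $f(X_1)$, and no model selection rule attains it. For the Hermite and the Laguerre functions the aggregate is asymptotically as good as the oracle, with constant one, at every square integrable density with an infinite expansion. We identify the growth condition behind this property and show that it cannot be relaxed. The Laguerre functions lie exactly on its boundary.

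## 1 Introduction

This paper concerns the estimation of a square integrable density $f$ on a set $A\subseteq\mathbb R$ from an i.i.d. sample $X_1,\dots,X_n$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2=L^2(A)$. Given an orthonormal system $(\varphi_j)_{j\ge0}$, the orthogonal series estimator (OSE) of dimension $k\in\mathbb N$ is
$$\hat f_k:=\sum_{j=0}^{k-1}\hat\theta_j\varphi_j,\qquad \hat\theta_j:=\frac1n\sum_{i=1}^n\varphi_j(X_i).$$
Our leading examples are the Hermite functions on $\mathbb R$, case **[H]**, and the Laguerre functions on $\mathbb R^+$, case **[L]**. They are studied by Comte and Genon-Catalot (2018) and Belomestny, Comte and Genon-Catalot (2019).

The best dimension depends on $f$. Brenner Miguel and Johannes (2020) replace its selection by a data-driven convex combination of the OSEs. They attain the oracle rate up to a constant depending on $f$, provided that $f$ is bounded and satisfies a moment condition. For very smooth densities their bound loses a logarithmic factor, and their minimax result needs Sobolev regularity $s>1$. Their simulations include an unbounded and a heavy-tailed density, and favour aggregation over selection, although their theory gives the same bound for both. This raises two questions. What does it cost not to know the best dimension when nothing is assumed beyond $f\in L^2$? And can aggregation do something that selection cannot?

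We construct an aggregate $\hat f$ such that, for a numerical constant $C$,
$$\mathbb E\|\hat f-f\|^2\le\inf_{k\in\mathbb N}\mathbb E\|\hat f_k-f\|^2+C\,\frac{\mathfrak m_n(f)}n,\qquad \mathfrak m_n(f):=\mathbb E\max_{i\le n}f(X_i).\tag{1.1}$$
There is no condition on the system, on $f\in L^2$ or on $n$. The oracle uses the full sample and ranges over all dimensions. The remainder always tends to zero, and it is $O(1/n)$ for bounded $f$. We show that it is minimax optimal and out of reach for selection rules. We also give a sharp growth condition under which the excess risk is negligible against the oracle risk. In cases [H] and [L] every square integrable density satisfies this condition, which removes all the restrictions listed above.

The closest results concern Gaussian observations with known variance. In units of that variance, the price of tuning an ordered family was bounded by the square root of the oracle risk in Kneip (1994), by its logarithm in Chernousova, Golubev and Krymova (2013), and by a constant in Bellec and Yang (2020). Inequality (1.1) is a counterpart of the last result. Its probabilistic tools are not available here, because the $\hat\theta_j$ are correlated and their variances are unknown and possibly infinite.

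In density estimation, leading constants tending to one were obtained under various conditions by Stone (1984), Hall (1987), Dalelane (2005), Rigollet and Tsybakov (2007) and Lerasle (2012). Bellec (2017) has constant one for a fixed dictionary. Applying such a result to estimators requires sample splitting, which inflates the variance of the oracle. Unbounded densities are treated by Efromovich (2008) over Sobolev classes, by Reynaud-Bouret, Rivoirard and Tuleau-Malot (2011) up to a logarithmic factor, and by Birgé (2014) for general models up to a constant factor. Birgé's bounds involve a truncation of $f$ similar to Lemma 2.1(i) below. To our knowledge, (1.1) is new even for bounded densities and the trigonometric basis.

Two ingredients of the proof are borrowed. The weights are a variant of $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018), driven by pairwise comparisons as in Lugosi and Mendelson (2020). The comparisons add up medians of means (Nemirovsky and Yudin, 1983) along a chain, an idea of Bartl and Mendelson (2025). The new ingredient is a data-dependent decomposition of the empirical measure, controlled by an anti-concentration inequality (Lemma C.2). It lets us compare the estimators on the sample from which they were computed, using first moments only.

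Section 2 introduces the notation and gives the lower bounds. Section 3 constructs the aggregate and bounds its risk. The longer arguments are in the Appendix. Throughout, $C$ and $c$ denote positive numerical constants that may change from line to line.

## 2 Minimax theory

Let $\mathcal D$ be the set of densities in $L^2$. We write $P$ for the law of $X_1$, $P_n$ for the empirical measure, and $\nu u=\int u\,d\nu$. Let $f_k$ be the projection of $f$ on $S_k:=\operatorname{span}(\varphi_0,\dots,\varphi_{k-1})$, and put
$$b_k:=\|f-f_k\|,\qquad V_k:=\sum_{j<k}\mathbb E\varphi_j^2(X_1),\qquad\Lambda_k:=\Big\|\sum_{j<k}\varphi_j^2\Big\|_\infty .$$
The system need not be complete, and $V_k$ and $\Lambda_k$ may be infinite.

**Oracle optimality.** The risk of the OSE and the oracle risk are
$$\mathcal R_n^k(f):=\mathbb E\|\hat f_k-f\|^2=b_k^2+\frac{V_k-\|f_k\|^2}{n},\qquad\mathcal R_n^\circ(f):=\inf_k\mathcal R_n^k(f).\tag{2.1}$$
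As in Brenner Miguel and Johannes (2020), we distinguish the case **(p)**, where $b_K=0$ for some $K$, from the case **(np)**, where $b_k>0$ for all $k$. The next lemma, proved in Appendix A, shows that $\mathfrak m_n(f)$ can take over the usual role of $\|f\|_\infty$.

**Lemma 2.1.** *Let $f\in\mathcal D$ and $n\in\mathbb N$.*

*(i) For every bounded $g\in L^2$ we have $\|f\|^2\le\mathfrak m_n(f)\le2\|g\|_\infty+4n\|f-g\|^2$. In particular, $\mathfrak m_n(f)=o(n)$. Moreover, $\mathfrak m_n(f)\le(n\int f^q)^{1/(q-1)}$ for $q\geq2$.*

*(ii) For every $u\in L^2$ we have $\mathbb E|(P_n-P)u|\le(18\,\mathfrak m_n(f)/n)^{1/2}\|u\|$.*

In Section 3 we show that in case (np) the oracle risk is attained with asymptotic constant one under the growth condition
$$\Lambda_k<\infty\ \text{ for all }k,\qquad V_k\to\infty,\qquad\Lambda_k=O(V_k^2).\tag{G}$$
If the last requirement is weakened at all, even the order of the oracle risk can be unattainable. The proof is in Appendix B.

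**Theorem 2.2.** *Let $g:(0,\infty)\to(0,\infty)$ be non-decreasing and unbounded. There are an orthonormal system of bounded functions on $\mathbb R^+$ and a set $\mathcal F\subset\mathcal D$ in its closed span with the following properties.*

*(i) Every $f\in\mathcal F$ is of type (np) and satisfies $V_k\to\infty$ and $\Lambda_k\le V_k^2\,g(V_k)$ for $k\ge2$.*

*(ii) For every sequence of estimators $\tilde f_n$ there is $f\in\mathcal F$ with*
$$\limsup_{n\to\infty}\ \mathbb E\|\tilde f_n-f\|^2/\mathcal R_n^\circ(f)=\infty .$$

**Minimax optimality.** Call $\psi:\mathbb N\to(0,\infty)$ a *profile* if $\psi(i)$ is non-decreasing and $\psi(i)/i$ is non-increasing. Every sequence $(\mathfrak m_i(f))_i$ is a profile, since $\mathfrak m_i(f)=\int_0^\infty(1-P(f\le t)^i)\,dt$. Set
$$\mathcal D_\psi:=\{f\in\mathcal D:\ \mathfrak m_i(f)\le\psi(i)\text{ for all }i\in\mathbb N\}.$$

**Theorem 2.3.** *Let $A=\mathbb R$ or $A=\mathbb R^+$. For every profile $\psi$ and every $n\ge8$ there is an orthonormal basis such that every estimator $\tilde f$ satisfies*
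$$\sup_{f\in\mathcal D_\psi}\big\{\mathbb E\|\tilde f-f\|^2-\mathcal R_n^\circ(f)\big\}\ge c\,\psi(n)/n .$$

*Proof.* Put $p=4/n$, $\beta=\psi(1)/2$, $c_0=10^{-4}$ and $\Gamma=\max(\beta,c_0\psi(n))$. Let $f^{(0)}$ equal $\Gamma$ on an interval $J$ of length $p/\Gamma$, equal $\beta$ on a disjoint interval of length $(1-p)/\beta$, and vanish elsewhere. Let $\chi_J$ be the normalised Haar function of $J$, and put $f^{(1)}=f^{(0)}+(p\Gamma)^{1/2}\chi_J$.

Both densities belong to $\mathcal D_\psi$. If $\Gamma=\beta$, they are bounded by $\psi(1)$. Otherwise
$$\mathfrak m_i\le\beta+2\Gamma\min(1,4i/n)\le(\tfrac12+8c_0)\,\psi(i).$$

Choose a basis starting with $\varphi_0=f^{(0)}/\|f^{(0)}\|$ and $\varphi_1=\chi_J$. Under both densities, $\mathbb E\varphi_1^2(X_1)=\Gamma$ and
$$\operatorname{Var}\varphi_0(X_1)=\frac{p(1-p)(\Gamma-\beta)^2}{\|f^{(0)}\|^2}\le\frac{p(\Gamma-\beta)^2}\beta\le8c_0\Gamma,$$
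because either $\Gamma=\beta$ or $\Gamma\le2c_0n\beta$. Hence $\mathcal R_n^\circ(f^{(0)})\le8c_0\Gamma/n$ and $\mathcal R_n^\circ(f^{(1)})\le(1+8c_0)\Gamma/n$.

By Lemma A.1, the risk of $\tilde f$ is at least $e^{-4}\Gamma/(4n)$ at $f^{(0)}$ or at least $9\Gamma/(4n)$ at $f^{(1)}$. In either case the excess is at least $0.003\,\Gamma/n\ge0.003\,c_0\psi(n)/n$. ∎

For fixed dictionaries, selectors are known to be suboptimal (see Bellec, 2017). The same is true for nested OSEs computed from the sample.

**Proposition 2.4.** *Consider the Haar basis of $L^2([0,1])$, and let $n$ be a sufficiently large power of two. For every data-driven dimension $\hat k$ there is a bounded density with*
$$\mathbb E\|\hat f_{\hat k}-f\|^2-\mathcal R_n^\circ(f)\ge\frac{\sqrt n}{4\log n}\cdot\frac{\|f\|_\infty}n .$$

*Proof.* Let $f$ be constant on the $n$ dyadic cells of length $1/n$, with cell probabilities drawn uniformly from the simplex. Write $\mathbb E_\pi$ for the expectation under this prior.

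The posterior mean of $f$ is $(\hat f_1+\hat f_n)/2$. Its squared distance to $\hat f_k$ equals $\frac14\sum_{j=1}^{n-1}\hat\theta_j^2$ for all $k\le n$, and is no smaller for $k>n$. So the Bayes risk of $\hat f_{\hat k}$ is at least $\mathbb E_\pi\mathcal R_n^1=\mathbb E_\pi\mathcal R_n^n$. Its average excess over $\mathcal R_n^\circ\le\min(\mathcal R_n^1,\mathcal R_n^n)$ is therefore at least
$$\tfrac12\mathbb E_\pi|\mathcal R_n^1-\mathcal R_n^n|=\tfrac12\mathbb E_\pi\big|(1+\tfrac1n)\|f\|^2-2\big| .$$

The heights of $f$ are distributed as $n$ independent standard exponential variables divided by their average. By the delta method, $\sqrt n(\|f\|^2-2)$ converges in law to $N(0,4)$. By Fatou's lemma, the last display is at least $1/(2\sqrt n)$ for large $n$. The claim follows, since $\mathbb E_\pi\|f\|_\infty=\sum_{i\le n}1/i\le2\log n$. ∎

## 3 Data-driven aggregation

We work with a slightly more general family of estimators. Let $\mathcal K$ be a countable, totally ordered set. For $k\in\mathcal K$, let $K_k$ be a self-adjoint operator on $L^2$ with $0\le K_k\le\mathrm{Id}$. We assume that it has a measurable kernel with $K_k(x,\cdot)\in L^2$ for all $x$, so that $(K_ku)(x)=\langle K_k(x,\cdot),u\rangle$.

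Put $K_k\delta_x:=K_k(x,\cdot)$ and $K_kP:=K_kf$, and extend this to linear combinations $\nu$ of $P$ and Dirac measures. Then $\langle K_k\nu,u\rangle=\nu(K_ku)$. The family is *ordered* if for all such $\nu$ the functions $h_k=K_k\nu$ satisfy
$$\|h_m-h_k\|^2\ge\|h_m-h_l\|^2+\|h_l-h_k\|^2\qquad\text{whenever }k\le l\le m.\tag{3.1}$$
The estimators are $\hat f_k:=K_kP_n$, and we write $d(l,k):=\|\hat f_l-\hat f_k\|$. The OSEs correspond to $K_k(x,y)=\sum_{j<k}\varphi_j(x)\varphi_j(y)$, for which (3.1) is an equality. We fix an enumeration of $\mathcal K$, which for the OSEs is the natural one.

**The weights.** Let $T(l,k)=-T(k,l)$ be statistics intended to estimate $\langle\hat f_l-\hat f_k,f\rangle$. Let $\mathcal K_M$ consist of the first $M$ indices, or of all of them if there are fewer. For a probability vector $w$ on $\mathcal K_M$, set $\hat f_w:=\sum_lw_l\hat f_l$ and
$$\Phi(w,k):=\sum_lw_l\Big\{\|\hat f_l\|^2-\|\hat f_k\|^2-2T(l,k)+\tfrac12d(l,k)^2-\|\hat f_l-\hat f_w\|^2\Big\}.$$
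Let $w^{(M)}$ be the solution of smallest Euclidean norm of the convex system
$$\Phi(w,k)\le0\qquad\text{for all }k\in\mathcal K_M.\tag{3.2}$$
The aggregate $\hat f$ is the element of smallest norm in
$$\bigcap_{M}\overline{\operatorname{conv}}\,\{\hat f_{w^{(m)}}:m\ge M\},\tag{3.3}$$
and $\hat f:=0$ if this set is empty. For finite $\mathcal K$ this is just $\hat f_{w^{(|\mathcal K|)}}$. In general, when (3.3) is not empty, $\hat f$ is the limit of the points of smallest norm of the decreasing sets in (3.3), so it is measurable.

**Lemma 3.1.** *The system (3.2) has a solution. For every $k\in\mathcal K$ we have $\|\hat f-f\|^2\le\|\hat f_k-f\|^2+U_k$, where*
$$U_k:=\sup_{l\in\mathcal K}\Big\{2\big|T(l,k)-\langle\hat f_l-\hat f_k,f\rangle\big|-\tfrac12d(l,k)^2\Big\}.$$

*Proof.* We have
$$\sum_lw_l\|\hat f_l-\hat f_w\|^2=\sum_lw_l\|\hat f_l\|^2-\|\hat f_w\|^2=\tfrac12\sum_{l,k}w_lw_k\,d(l,k)^2 .$$
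Hence $\Phi(\cdot,k)$ is convex, and by antisymmetry $\sum_kw_k\Phi(w,k)=0$. The minimax theorem, with $v$ ranging over probability vectors, gives
$$\min_w\max_k\Phi(w,k)=\max_v\min_w\sum_kv_k\Phi(w,k)\le0 .$$
For a solution $w$ and $k\in\mathcal K_M$, expanding the squares yields
$$\|\hat f_w-f\|^2-\|\hat f_k-f\|^2=\Phi(w,k)+\sum_lw_l\Big\{2T(l,k)-2\langle\hat f_l-\hat f_k,f\rangle-\tfrac12d(l,k)^2\Big\}\le U_k .$$
Suppose that $U_k<\infty$. Then for large $M$ all $\hat f_{w^{(M)}}$ lie in the closed ball around $f$ of squared radius $\|\hat f_k-f\|^2+U_k$. This ball is convex and weakly compact, so (3.3) is a non-empty subset of it. ∎

**Remark 3.2.** By the lemma, $T(l,k)$ may err by a fixed fraction of $d(l,k)^2$ at no cost. We may therefore divide the sample to build $T$ and still keep the leading constant one. Two difficulties remain. First, Lemma 2.1(ii) provides only a first moment, and the partial sums of a general orthogonal series obey no dimension-free maximal inequality. Chained medians deal with this. Second, $\hat f_l-\hat f_k$ depends on all observations. It must be split into pieces that each leave out part of the sample, and these pieces must not be much longer than their sum.

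**The comparisons.** For $n<30$ we simply put $\hat f:=0$. For $n\ge30$, divide the sample into $30$ parts whose sizes differ by at most one, and arrange them in six groups of five parts. Let $Q_{b,1},\dots,Q_{b,5}$ be the empirical measures of the parts of group $b$. Let $Q_b$ be the empirical measure of the group, and $p_b\ge1/12$ its share of the sample. Put
$$\operatorname{med}_b(u):=\operatorname{median}(Q_{b,1}u,\dots,Q_{b,5}u),$$
with $\operatorname{med}_b(u):=0$ if $\|u\|=0$.

Let $h=(h_k)_{k\in\mathcal K}$ be a family of functions in $L^2$. For $j\in\mathbb Z$, build a net $N_j\subseteq\mathcal K$ by running through the enumeration and keeping $l$ whenever $\|h_l-h_a\|>2^j$ for all $a$ kept before. Let $\pi_jl$ be the first $a\in N_j$ with $\|h_l-h_a\|\le2^j$. This index does not come after $l$ in the enumeration, so $\|h_{\pi_jl}-h_l\|=0$ for all sufficiently negative $j$. If $2^{i-1}<\|h_l-h_k\|\le2^i$, define the finite sum
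$$T_b[h](l,k):=\operatorname{med}_b(h_{\pi_il}-h_{\pi_ik})+\sum_{j\le i}\Big\{\operatorname{med}_b(h_{\pi_{j-1}l}-h_{\pi_jl})-\operatorname{med}_b(h_{\pi_{j-1}k}-h_{\pi_jk})\Big\}.\tag{3.4}$$
If $\|h_l-h_k\|=0$, put $T_b[h](l,k):=0$.

Given $l$ and $k$, let $(b,b')$ be the first pair of groups, in lexicographic order, that attains
$$D(l,k):=\min_{b\ne b'}\|(K_l-K_k)(Q_b-Q_{b'})\|.$$
Let $b''$ be the first of the remaining groups. Write $P_n=\nu+\nu'$ with $\nu':=p_b(Q_b-Q_{b'})$. For a fixed pair $(b,b')$, the measure $\nu$ does not involve group $b$, and $\nu'$ does not involve group $b''$. We set
$$T(l,k):=T_b\big[(K_m\nu)_{m}\big](l,k)+T_{b''}\big[(K_m\nu')_{m}\big](l,k).\tag{3.5}$$
The choice of $(b,b')$ is symmetric in $l$ and $k$, and the median is odd. Hence $T$ is antisymmetric. This completes the definition of $\hat f$.

**Risk bounds.**

**Theorem 3.3.** *There is a numerical constant $C$ such that for every ordered family, every $f\in\mathcal D$, every $n\in\mathbb N$ and every $k\in\mathcal K$,*
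$$\mathbb E\big(\|\hat f-f\|^2-\|\hat f_k-f\|^2\big)_+\le C\,\mathfrak m_n(f)/n .$$
*In particular, (1.1) holds for every orthonormal system.*

We first record a consequence for the choice of a bandwidth.

**Corollary 3.4.** *Let $K\in L^2(\mathbb R)$ be an even kernel whose Fourier transform $\kappa$ takes values in $[0,1]$ and is non-increasing on $\mathbb R^+$. Let $\hat f_t$ be the kernel estimator with bandwidth $t$. For all $f\in\mathcal D$ and $n\in\mathbb N$, the aggregate over all rational $t>0$ satisfies*
$$\mathbb E\|\hat f-f\|^2\le\inf_{t>0}\mathbb E\|\hat f_t-f\|^2+C\,\mathfrak m_n(f)/n .$$

*Proof.* The multipliers $\kappa(t\xi)$ are monotone in $t$, so (3.1) follows from Plancherel's identity. The risk of $\hat f_t$ is continuous in $t$. ∎

For the same kernels and bounded $f$, Theorem 5.1 of Rigollet and Tsybakov (2007) has leading factor $1+O(1/\log n)$ and remainder $O((\log n)^3/n)$.

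Theorem 3.3 rests on the following bound, proved in Appendix C.

**Proposition 3.5.** *Let $n\ge30$. Let $S\subseteq L^2$ be a subspace that contains all functions $K_l(x,\cdot)$ and the ranges of all $K_l$. Let $\sigma>0$ satisfy*
$$\mathbb E|(P_n-P)u|\le\sigma\|u\|\qquad\text{for all }u\in S.\tag{3.6}$$
*Then for every $k\in\mathcal K$ the non-negative variable*
$$Z_k:=\sup_{l\in\mathcal K}\Big\{\big|T(l,k)-\langle\hat f_l-\hat f_k,f\rangle\big|-\tfrac18d(l,k)^2\Big\}$$
*satisfies $\mathbb P(Z_k>x\sigma^2)\le Cx^{-6/5}$ for all $x>0$. In particular, $\mathbb EZ_k\le C\sigma^2$.*

*Proof of Theorem 3.3.* For $n<30$ the loss is $\|f\|^2\le30\,\mathfrak m_n(f)/n$. For $n\ge30$, Lemma 2.1(ii) gives (3.6) with $S=L^2$ and $\sigma^2=18\,\mathfrak m_n(f)/n$. Since $U_k\le2Z_k$, the claim follows from Lemma 3.1 and Proposition 3.5. ∎

We return to the OSEs. For unbounded densities, the remainder in (1.1) need not be negligible against the oracle risk. The next result therefore needs a localised use of Proposition 3.5.

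**Theorem 3.6.** *Let the orthonormal system and $f\in\mathcal D$ satisfy (G). In case (p), $\mathbb E\|\hat f-f\|^2=O(1/n)$. In case (np),*
$$\limsup_{n\to\infty}\ \mathbb E\|\hat f-f\|^2/\mathcal R_n^\circ(f)\le1 .$$

**Corollary 3.7.** *In cases [H] and [L], the conclusions of Theorem 3.6 hold for every $f\in\mathcal D$.*

*Proof.* By Lemma A.2, $\Lambda_k\le2k$ and $\liminf_kV_k/\sqrt k>0$. ∎

**Remark 3.8.** In case [L] we have $\Lambda_k=2k$, and $V_k$ is of exact order $\sqrt k$ whenever $\mathbb EX_1^{-1/2}<\infty$. So the Laguerre functions lie on the boundary between Theorems 3.6 and 2.2.

The corollary covers the Weibull and Pareto densities that Brenner Miguel and Johannes (2020) simulate outside their assumptions. For the Pareto density, which is bounded, (1.1) gives an excess risk $O(1/n)$. For the Weibull density $f(x)=\frac34x^{-1/4}\exp(-x^{3/4})$, the variable $\min_iX_i^{3/4}$ is exponential with mean $1/n$. Hence $\mathfrak m_n(f)=O(n^{1/3})$, and the excess risk is $O(n^{-2/3})$.

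*Proof of Theorem 3.6.* In case (p), $\|f\|_\infty\le\Lambda_K^{1/2}\|f\|$ and $\mathcal R_n^\circ\le V_K/n$, so (1.1) applies. If $\inf_kb_k>0$, the claim follows from (1.1) and $\mathfrak m_n(f)=o(n)$. Assume now that $0<b_k\to0$.

*Step 1: the global noise level.* Write $R=\mathcal R_n^\circ(f)$. Since $V_l\to\infty$, the infimum is attained at some $k=k_n$. We have $b_k^2\le R\to0$, so $k\to\infty$. From $V_k\le nR+\|f\|^2$ we get $nR\to\infty$, and $V_k\le2nR$ for large $n$. Lemma 2.1(i) with $g=f_k$ and condition (G) give
$$\mathfrak m_n(f)\le2\Lambda_k^{1/2}\|f\|+4nb_k^2=O(nR).$$
By Proposition 3.5, the variables $Z_k/R$ are uniformly integrable in $n$.

*Step 2: the local noise level.* Let $\lambda_l:=\sup\{Pu^2:u\in S_l,\ \|u\|=1\}$. For such $u$ we have $\|u^2\|\le\Lambda_l^{1/2}$. Hence, for every $\Gamma>0$,
$$\lambda_l\le\Gamma+\Lambda_l^{1/2}\|(f-\Gamma)_+\| .$$
Together with (G), this shows that $\lambda_l=o(V_l)$. Since $V_l-V_{l-1}\le\lambda_l$, it also shows that $V_{l-1}/V_l\to1$.

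Fix $t>2$, and let $L=L_n$ be the smallest index with $V_L\ge tnR$. Then $L>k$ for large $n$, and $V_L/(nR)\to t$.

For $l\le L$, the statistic $T(l,k)$ is the one obtained from the family $K_1,\dots,K_L$ alone. For this family, (3.6) holds with $S=S_L$ and $\sigma^2=\lambda_L/n=o(R)$. So the variable $Z_k'$ defined by restricting the supremum in $Z_k$ to $l\le L$ satisfies $\mathbb EZ_k'=o(R)$. Since $d(l,k)\ge d(L,k)$ for $l>L$,
$$U_k\le2Z_k'+\big(2Z_k-\tfrac14d(L,k)^2\big)_+ .\tag{3.7}$$

*Step 3: $d(L,k)$ is large.* Put $Y_i=K_L(X_i,\cdot)-f_L$ and
$$G:=\|\hat f_L-f_L\|^2=n^{-2}\sum_{i,i'}\langle Y_i,Y_{i'}\rangle .$$
Then $\mathbb EG=(V_L-\|f_L\|^2)/n$. Using $\|Y_1\|^2\le4\Lambda_L$,
$$\operatorname{Var}G\le\frac{\mathbb E\|Y_1\|^4}{n^3}+\frac{2\,\mathbb E\langle Y_1,Y_2\rangle^2}{n^2}\le\frac{V_L^2}{n^2}\Big(\frac{4\Lambda_L}{nV_L}+\frac{2\lambda_L}{V_L}\Big)=o(R^2),$$
because $\Lambda_L/(nV_L)=O(V_L/n)=O(R)$. So $G/R\to t$ in probability.

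Since $\hat f_k\in S_L$, we have $d(L,k)\ge G^{1/2}-\|\hat f_k-f\|$. By Markov's inequality, $\mathbb P(\|\hat f_k-f\|^2>tR/9)\le9/t$. Therefore
$$\limsup_n\mathbb P\big(d(L,k)^2<tR/4\big)\le9/t .$$

The last term in (3.7) is at most $2Z_k$, and it vanishes unless $d(L,k)^2<tR/4$ or $Z_k>tR/32$. By uniform integrability, $\limsup_n\mathbb EU_k/R$ is bounded by a quantity that tends to zero as $t\to\infty$. Thus $\mathbb EU_k=o(R)$, and Lemma 3.1 completes the proof. ∎

**Maximal risk bounds.** Theorems 2.3 and 3.3 determine the price of adaptation for every profile. For $A=\mathbb R$ or $\mathbb R^+$ and $n\ge8$,
$$c\,\frac{\psi(n)}n\le\sup_{(\varphi_j)}\ \inf_{\tilde f}\ \sup_{f\in\mathcal D_\psi}\big\{\mathbb E\|\tilde f-f\|^2-\mathcal R_n^\circ(f)\big\}\le C\,\frac{\psi(n)}n .$$
The aggregate attains the upper bound without knowledge of $\psi$.

For example, take $\psi(i)=i^{1/(q-1)}$ with $q>2$. The densities with $\int f^q\le1$ belong to $\mathcal D_\psi$, and they include the two densities in the proof of Theorem 2.3. On this $L^q$-ball the price is therefore of exact order $n^{-(q-2)/(q-1)}$.

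Finally, consider the Sobolev ellipsoids
$$\mathcal W(s,r):=\Big\{f\in\mathcal D:\ \sum_jj^s\langle f,\varphi_j\rangle^2\le r\Big\},$$
with no moment or boundedness restriction.

**Theorem 3.9.** *In cases [H] and [L], for all $s,r>0$ there is a constant $C_{s,r}$ such that for all $n\in\mathbb N$*
$$\sup_{f\in\mathcal W(s,r)}\mathbb E\|\hat f-f\|^2\le C_{s,r}\,n^{-2s/(2s+1)} .$$

For integer $s$ and large $r$, this matches the lower bound proved by Brenner Miguel and Johannes (2020).

*Proof.* On $\mathcal W(s,r)$ we have $b_k^2\le rk^{-s}$, $\|f\|^2\le2+r$ and $\|f_k\|_\infty\le\sqrt{2k}\,\|f\|$. By (1.1) and Lemma 2.1(i), for every $k$,
$$\mathbb E\|\hat f-f\|^2\le C\big\{b_k^2+(V_k+\sqrt k\,\|f\|)/n\big\}.$$
It suffices to show that $V_k\le C_{s,r}\sqrt k$ and to take $k=\lceil n^{2/(2s+1)}\rceil$.

In case [H] this follows from Lemma A.2. In case [L], that lemma gives $V_k\le\sqrt{8k}\,\mathbb EX_1^{-1/2}$. For $\delta\le1$ and $l=\lceil\delta^{-1/2}\rceil$,
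$$\mathbb P(X_1\le\delta)\le\delta\|f_l\|_\infty+\delta^{1/2}b_l\le2\|f\|\,\delta^{3/4}+r^{1/2}\delta^{1/2+s/4}.$$
Both exponents exceed $1/2$, so $\mathbb EX_1^{-1/2}\le C_{s,r}$. ∎

**Remark 3.10.** The numerical constant produced by our proof is very large, and we make no claim about performance at moderate sample sizes. Theorem 2.3 concerns the least favourable basis, so for a given basis the price of adaptation may be smaller.

## Appendix

### A Preliminaries

*Proof of Lemma 2.1.* Write $\mathfrak m=\mathfrak m_n(f)$.

(i) Clearly $\mathfrak m\ge\mathbb Ef(X_1)=\|f\|^2$. On the set $B=\{f>2\|g\|_\infty\}$ we have $f\le2(f-g)$, so
$$\mathfrak m\le2\|g\|_\infty+n\int_Bf^2\le2\|g\|_\infty+4n\|f-g\|^2 .$$
Bounded functions are dense in $L^2$, hence $\mathfrak m=o(n)$. By Jensen's inequality, $\mathfrak m^{q-1}\le n\,\mathbb Ef(X_1)^{q-1}=n\int f^q$.

(ii) Now let $B=\{f>2\mathfrak m\}$. Markov's inequality gives $(1-P(B))^n\ge1/2$. Restricting the expectation to the event that exactly one observation falls in $B$,
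$$\mathfrak m\ge n\,(1-P(B))^{n-1}\int_Bf^2\ge\frac n2\int_Bf^2 .$$
Bound the contribution of $u\mathbf 1_{B^c}$ by its standard deviation, and that of $u\mathbf 1_B$ by twice its absolute mean. This gives
$$\mathbb E|(P_n-P)u|\le(2\mathfrak m/n)^{1/2}\|u\|+2\int_B|u|f\le3\,(2\mathfrak m/n)^{1/2}\|u\|.\qquad∎$$

For an interval $J$, the Haar function $\chi_J$ equals $|J|^{-1/2}$ on the left half of $J$ and $-|J|^{-1/2}$ on the right half. The next lemma is an instance of the constrained risk inequality of Brown and Low (1996).

**Lemma A.1.** *Let $f^{(0)}\in\mathcal D$ equal $\Gamma>0$ on $J$. Put $p=\Gamma|J|$ and $f^{(1)}=f^{(0)}+(p\Gamma)^{1/2}\chi_J$. Then $f^{(1)}\in\mathcal D$, and every estimator has risk at least $e^{-np}p\Gamma/16$ at $f^{(0)}$ or at least $9p\Gamma/16$ at $f^{(1)}$.*

*Proof.* On the two halves of $J$, $f^{(1)}$ takes the values $2\Gamma$ and $0$. The likelihood ratio of the sample therefore has second moment $(1+p)^n\le e^{np}$ under $f^{(0)}$.

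Let $\tilde\theta=\langle\tilde f,\chi_J\rangle$. If the first alternative fails, then $\mathbb E_0\tilde\theta^2<e^{-np}p\Gamma/16$. By the Cauchy–Schwarz inequality, $\mathbb E_1|\tilde\theta|\le(p\Gamma)^{1/2}/4$. Since $\langle f^{(1)},\chi_J\rangle=(p\Gamma)^{1/2}$, the second alternative holds. ∎

Let $H_j$ and $L_j$ be the Hermite and Laguerre polynomials. The basis functions are
$$\text{[H]}\quad\varphi_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2},\qquad\qquad\text{[L]}\quad\varphi_j(x)=\sqrt2\,L_j(2x)e^{-x}.$$
In both cases $|\varphi_j|\le\sqrt2$, with equality at zero in case [L]. The following facts are classical.

**Lemma A.2.** *In both cases $\Lambda_k\le2k$, and $\liminf_kV_k/\sqrt k>0$ for every density. Moreover, $K_k(x,x)\le\sqrt{2k}$ in case [H] and $K_k(x,x)\le\sqrt{8k/x}$ in case [L].*

*Proof.* The first bound is immediate. Recall that $K_k(x,x)$ is the supremum of $u(x)^2$ over unit vectors $u\in S_k$.

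In case [H], the equation $-\varphi_j''+x^2\varphi_j=(2j+1)\varphi_j$ gives $\|u'\|^2\le2k$. Hence $u(x)^2\le\|u\|\|u'\|\le\sqrt{2k}$.

In case [L], the equation $-(x\varphi_j')'+x\varphi_j=(2j+1)\varphi_j$ gives $\int yu'(y)^2dy\le2k$. Hence $u(x)^2\le2\int_x^\infty|uu'|\le\sqrt{8k/x}$.

For fixed $x$, with $x>0$ in case [L], Szegő (1939, Section 8.22) gives, as $j\to\infty$,
$$\begin{aligned}\text{[H]}\quad\varphi_j(x)&=(2/\pi)^{1/2}(2j)^{-1/4}\big\{\cos(x\sqrt{2j+1}-j\pi/2)+o(1)\big\},\\ \text{[L]}\quad\varphi_j(x)&=(2/\pi)^{1/2}(2jx)^{-1/4}\big\{\cos(2\sqrt{2jx}-\pi/4)+o(1)\big\}.\end{aligned}$$
Square these formulas and sum over $j<k$. The oscillating terms contribute $o(\sqrt k)$, as one sees by pairing consecutive terms in case [H] and by comparison with an integral in case [L]. So $K_k(x,x)/\sqrt k$ tends to $\sqrt2/\pi$ and to $\sqrt{2/x}/\pi$, respectively. Since $V_k=\mathbb EK_k(X_1,X_1)$, Fatou's lemma completes the proof. ∎

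### B Proof of Theorem 2.2

For $m\ge1$ put $\eta_m=e^{-2m}$. Define $\varepsilon_1=1/4$, $a_m=\eta_m\varepsilon_m$ and $\varepsilon_{m+1}=\eta_ma_m$. Let $\Gamma_0=1$ and $\Gamma_m=n_ma_m/m$, where the increasing integers $n_m$ are so large that
$$\eta_m\Gamma_m\ge\Gamma_{m-1}\qquad\text{and}\qquad g(\eta_m\Gamma_m/2)\ge8/(\eta_m^2a_m).$$

Choose pairwise disjoint intervals $I_0,I_m,J_m$ with $|I_m|=\varepsilon_m$ and $|J_m|=a_m/\Gamma_m^2$. Put $u_m=\mathbf 1_{I_m}+\Gamma_m\mathbf 1_{J_m}$. The length of $I_0$ is $1-\sum_m\int u_m$, which is at least $1/2$. The system is
$$\varphi_0=|I_0|^{-1/2}\mathbf 1_{I_0},\qquad\varphi_{2m-1}=u_m/\|u_m\|,\qquad\varphi_{2m}=\chi_{J_m}.$$
The set $\mathcal F$ consists of the densities
$$f^\tau=\mathbf 1_{I_0}+\sum_{m\ge1}\big(u_m+\tau_ma_m^{1/2}\chi_{J_m}\big),\qquad\tau\in\{0,1\}^{\mathbb N}.$$
Since $\|u_m\|^2=\varepsilon_m+a_m$, they are square integrable and of type (np).

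(i) Under every $f^\tau$,
$$P\varphi_0^2=1,\qquad P\varphi_{2m}^2=\Gamma_m,\qquad P\varphi_{2m-1}^2=\frac{1+\eta_m\Gamma_m}{1+\eta_m}\in\big[\tfrac12\eta_m\Gamma_m,\ 2\eta_m\Gamma_m\big].$$
For $k\in\{2m,2m+1\}$ we obtain $V_k\ge\eta_m\Gamma_m/2\to\infty$ and
$$\Lambda_k\le2\Gamma_m^2/a_m\le8V_k^2/(\eta_m^2a_m)\le V_k^2\,g(V_k).$$

(ii) The same formulas give $V_{2m}\le6\eta_m\Gamma_m$. The terms of $f^\tau$ with index $i>m$ have total squared norm at most $\sum_{i>m}(\varepsilon_i+2a_i)\le2\eta_ma_m$. Taking $k=2m$ or $k=2m+1$ in (2.1), we get
$$\mathcal R_{n_m}^\circ(f^\tau)\le8\eta_ma_m\ \ \text{if }\tau_m=0,\qquad\mathcal R_{n_m}^\circ(f^\tau)\le9a_m/m\ \ \text{if }\tau_m=1 .$$

Apply Lemma A.1 with $n=n_m$ to two sequences $\tau$ that differ only in coordinate $m$. Here $p\Gamma=a_m$ and $np=m$. The ratio of the risk of $\tilde f_{n_m}$ to the oracle risk is at least $e^m/128$ at the first sequence or at least $m/16$ at the second.

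Consequently, the set $B_m$ of all $\tau$ at which this ratio is at least $m/128$ has probability at least $1/2$ under fair coin tossing. So $\limsup_mB_m$ has probability at least $1/2$, and any of its elements proves the claim. ∎

### C Proof of Proposition 3.5

Fix $k\in\mathcal K$. By Jensen's inequality, removing terms from a sum of independent centred variables does not increase its absolute mean. Each part contains at least $n/60$ observations. Hence (3.6) implies, for $u\in S$,
$$\mathbb E|p_b(Q_b-P)u|\le\sigma\|u\|,\qquad\mathbb E|(Q_{b,r}-P)u|\le s\|u\|,\quad\text{where }s:=60\sigma.\tag{C.1}$$
If a median of five values deviates from $Pu$ by more than $t$, then so do three of the values. By independence and Markov's inequality,
$$\mathbb P\big(|\operatorname{med}_b(u)-Pu|>t\big)\le10\,(s\|u\|/t)^3.\tag{C.2}$$

**Lemma C.1.** *Let $h=(h_l)_{l\in\mathcal K}$ be a deterministic family in $S$ satisfying (3.1), and let $\eta\in(0,1)$. There is $C_\eta$, depending only on $\eta$, such that for all $x>0$*
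$$\mathbb P\Big(\sup_l\Big\{\big|T_b[h](l,k)-\langle h_l-h_k,f\rangle\big|-\eta\|h_l-h_k\|^2\Big\}>x\sigma^2\Big)\le C_\eta\,x^{-6/5}.$$

*Proof.* Fix $a\in\mathcal K$, and consider points of $N_j$ on one side of $a$. By (3.1), the squared distances between consecutive points add up to at most the squared distance from $a$ to the last point. Thus, for all $\rho>0$,
$$\#\{a'\in N_j:\|h_{a'}-h_a\|\le\rho\}\le2\,(1+4^{-j}\rho^2).\tag{C.3}$$

Call $(a',a)$ a *link of level $j$* if $a\in N_j$, $a'\in N_{j-1}\cup N_j$ and $\|h_{a'}-h_a\|\le3\cdot2^j$. By (C.3), each $a\in N_j$ is the second entry of at most $94$ such links. Put $\epsilon_j=2^j/s$ and $r_a=\|h_a-h_k\|/s$. Define
$$W:=\sup\frac{|\operatorname{med}_b(h_{a'}-h_a)-P(h_{a'}-h_a)|}{s^2\,\epsilon_j^{1/5}\,(1+\epsilon_j+r_a)},$$
where the supremum runs over all $j\in\mathbb Z$ and all links of level $j$. By (C.2) and the union bound,
$$\mathbb P(W>x)\le Cx^{-3}\sum_j\epsilon_j^{12/5}\sum_{a\in N_j}(1+\epsilon_j+r_a)^{-3}.$$

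For $m\ge0$, (C.3) shows that at most $10\cdot4^m(1+\epsilon_j)^2\epsilon_j^{-2}$ points $a\in N_j$ satisfy
$$2^m\le\frac{1+\epsilon_j+r_a}{1+\epsilon_j}<2^{m+1}.$$
So the inner sum is at most $20\,\epsilon_j^{-2}(1+\epsilon_j)^{-1}$. The $\epsilon_j$ form a geometric sequence of ratio two, and therefore
$$\mathbb P(W>x)\le Cx^{-3}\sum_j\frac{\epsilon_j^{2/5}}{1+\epsilon_j}\le Cx^{-3}.\tag{C.4}$$

Now fix $l$ with $\delta:=\|h_l-h_k\|/s>0$. If $\operatorname{med}_b$ is replaced by $P$ in (3.4), the sum telescopes to $\langle h_l-h_k,f\rangle$. The sum involves at most three links of each level $j\le i$. For these links, $\epsilon_j\le2\delta$ and $r_a\le3\delta$. Hence
$$\big|T_b[h](l,k)-\langle h_l-h_k,f\rangle\big|\le3Ws^2(1+5\delta)\sum_{j\le i}\epsilon_j^{1/5}\le CWs^2(1+\delta)^{6/5}.$$
By Young's inequality with exponents $5/3$ and $5/2$, the right-hand side is at most
$$\eta\|h_l-h_k\|^2+s^2\big(1+C_\eta W^{5/2}\big).$$
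The claim now follows from (C.4). ∎

The next lemma says that the groups are unlikely to be pairwise far apart while their average is small. It holds uniformly in $l$.

**Lemma C.2.** *The variable $Y:=\sup_l\{D(l,k)-192\,d(l,k)\}$ satisfies $\mathbb P(Y>x)\le C(\sigma/x)^3$ for all $x>0$.*

*Proof.* Condition (3.1) is invariant under reversal of the order. By this symmetry and monotone convergence, we may restrict $l$ to a finite set $\mathcal K'$ of indices $l\ge k$.

Write $|\nu|_l:=\|(K_l-K_k)\nu\|$. By (3.1), this seminorm is non-decreasing in $l$. Put $\xi_b:=p_b(Q_b-P)$, so that $P_n=P+\sum_b\xi_b$. For $\rho>0$, let $E_\rho$ be the event that some $l\in\mathcal K'$ satisfies
$$|P_n|_l\le\rho\qquad\text{and}\qquad|\xi_b|_l>4\rho\ \text{ for at least five groups }b.\tag{C.5}$$
We first show that
$$\mathbb P(E_\rho)\le C(\sigma/\rho)^3.\tag{C.6}$$

*Step 1: test functions.* For $B\subseteq\{1,\dots,6\}$ put $\nu_B:=P+\sum_{b\in B}\xi_b$. Let $l_B$ be the smallest $l\in\mathcal K'$ with $|\nu_B|_l>2\rho$, and set
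$$u_B:=\frac{(K_{l_B}-K_k)\nu_B}{|\nu_B|_{l_B}},\qquad g_B:=(K_{l_B}-K_k)u_B .$$
If there is no such index, set $g_B:=0$. In all cases $g_B\in S$, $\|g_B\|\le1$, and $g_B$ depends only on the groups in $B$.

*Step 2: a large partial sum must be cancelled by another group.* Suppose that $E_\rho$ occurs, and fix $l$ as in (C.5). Call $B$ *large* if $|\nu_B|_l>2\rho$. If $B$ is large, then $l_B\le l$, and so $|P_n|_{l_B}\le\rho$. Therefore
$$\sum_{b\notin B}\xi_bg_B=\big\langle(K_{l_B}-K_k)(P_n-\nu_B),u_B\big\rangle\le\rho-|\nu_B|_{l_B}<-\rho .$$
Thus some $b\notin B$ satisfies $|\xi_bg_B|>\rho/6$.

*Step 3: this happens three times.* Build sets $\emptyset=B_0\subset B_1\subset\dots\subset B_6$ by adding one group $b_{i+1}$ to $B_i$ at a time. If $B_i$ is large, add a group provided by Step 2. Otherwise add any remaining group.

Whenever $|\xi_{b_{i+1}}|_l>4\rho$, the triangle inequality shows that $B_i$ or $B_{i+1}$ is large. This occurs for at least five values of $i$, and each set accounts for at most two of them. So at least three of the sets are large. The set $B_6$ is not large, because $\nu_{B_6}=P_n$.

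Consequently, on $E_\rho$ there are an ordering $(b_1,\dots,b_6)$ of the groups and three values $i\in\{0,\dots,5\}$ such that
$$\big|\xi_{b_{i+1}}\,g_{\{b_1,\dots,b_i\}}\big|>\rho/6.\tag{C.7}$$
For a fixed ordering, the event (C.7) is determined by the groups $b_1,\dots,b_{i+1}$. By (C.1), its conditional probability given the groups $b_1,\dots,b_i$ is at most $6\sigma/\rho$. Successive conditioning and the union bound give
$$\mathbb P(E_\rho)\le6!\,\tbinom63\,(6\sigma/\rho)^3,$$
which is (C.6).

*Step 4: conclusion.* Suppose that $D(l,k)>192\,d(l,k)+x$. Let $\rho$ be the smallest of the numbers $2^mx/96$, $m\ge0$, with $\rho\ge d(l,k)=|P_n|_l$. Then
$$96\rho\le\max\{x,192\,d(l,k)\}<D(l,k).$$
If two groups satisfied $|\xi_b|_l\le4\rho$, both would satisfy $|Q_b-P|_l\le48\rho$, and we would get $D(l,k)\le96\rho$. So $E_\rho$ occurs. Summing (C.6) over $m$ proves the lemma. ∎

*Proof of Proposition 3.5.* Let $\eta:=1/\{8(2+6\cdot192^2)\}$. For each fixed pair $b\ne b'$, the two families in (3.5) lie in $S$ and satisfy (3.1). Each is independent of the group on which its medians are computed. Lemma C.1 therefore applies to each of them conditionally.

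Let $Z^*$ be the maximum of the resulting $60$ suprema. Then $\mathbb P(Z^*>x\sigma^2)\le Cx^{-6/5}$. Because the maximum covers all pairs, it also covers the pair selected for any given $l$.

For that pair, $\|(K_l-K_k)\nu'\|\le D(l,k)$ and $\|(K_l-K_k)\nu\|\le d(l,k)+D(l,k)$. Moreover, $D(l,k)\le192\,d(l,k)+Y$. It follows that, for all $l$,
$$\big|T(l,k)-\langle\hat f_l-\hat f_k,f\rangle\big|\le\eta\big\{2d(l,k)^2+3D(l,k)^2\big\}+2Z^*\le\tfrac18d(l,k)^2+Y^2+2Z^* .$$
Thus $Z_k\le Y^2+2Z^*$. By Lemma C.2, $\mathbb P(Y^2>x\sigma^2)\le Cx^{-3/2}$. This proves the claim for $x\ge1$, and for $x<1$ it is trivial. ∎
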